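\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bt}{\bm{t}}
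\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathsf{F}}}
\newcommand{\nS}[1]{\lVert #1\rVert_{2}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A Staircase Law for the Lifespan of a Secret\\ Block Structure against Small Antenna Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A secret partition of $n$ channel inputs into $r$ blocks of length $d$ can make block-sparse communication private. When the partition is reused, it leaks through the fourth-order moments of the channel output. The spectral attack that exploits this leak needs about $\sqrt{2n}$ antennas. This paper asks how long the secret survives against an eavesdropper with a smaller number $m$ of antennas, a fixed Gaussian channel, and unlimited computing power. Fourth-order moments identify the partition for every $m$, yet they are shown to govern its lifespan only down to $m\approx n^{1/4}$. Between $n^{1/(2j)}$ and $n^{1/(2j-2)}$ antennas, an attack on the cumulants of order $2j$ is optimal, and the lifespan is determined up to a constant factor. At each of the sizes $n^{1/4},n^{1/6},n^{1/8},\dots$, a logarithmic change in $m$ changes the lifespan by a power of $n$. This staircase ends at $m\approx\sqrt d$. For polynomially large arrays below that size, the lifespan is superpolynomial and equals $r^{(4+o(1))d/m^2}$.
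\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{hysical} layer security draws privacy from the way signals are formed and propagated~\cite{bloch}. Ferreira Da Costa, Li, and Mitra~\cite{source}, extending~\cite{framework}, proposed a protocol of this kind whose key is a block structure. The transmitter (Alice) activates a few secret blocks in each symbol interval. The legitimate receiver (Bob) knows the blocks and decodes by model-based compressed sensing~\cite{baraniuk}, whereas the eavesdropper (Eve) faces an unstructured sparse recovery problem. The same authors showed that a reused key can be learned by spectral clustering of fourth-order moments, and they gave numerical evidence that this attack is close to optimal.

Fourth-order statistics also appear in the multiple support recovery problem of Ramesh, Murthy, and Tyagi~\cite{ramesh}, where one of several unknown disjoint supports is active in each sample. The sufficient sample sizes of both~\cite{source} and~\cite{ramesh} scale as $m^{-4}$ in the number $m$ of measurements. The bound of~\cite{ramesh} allows polylogarithmic $m$, but it needs a fresh sensing matrix for every sample.

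The role of higher orders has been studied in other models. In array processing, cumulants of order $2j$ behave like the covariance of a larger virtual array~\cite{chevalier}. In orbit recovery, the sample complexity at high noise is set by the lowest order at which moments identify the parameter~\cite{orbit}. Gaussian mixtures with many components can be hard to learn in low dimension~\cite{anderson}, and mixtures with nearly equal moments can be produced by the pigeonhole principle~\cite{regev}. Finally, sums of powers of generic quadratic forms can be decomposed efficiently~\cite{garg,bafna}.

\subsection{Eavesdropping with a Small Array}

Eve observes $L$ snapshots
\begin{equation}\label{eq:model}
\by_\ell=\bA\bm{x}_\ell+\bm{w}_\ell\in\bbR^m,\qquad \ell=1,\dots,L,
\end{equation}
through a channel $\bA=[\ba_1,\dots,\ba_n]$ that she knows and that does not change. All the messages $\bm{x}_\ell$ follow one key, made of $r$ blocks of length $d$, each active with probability $p$.

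In~\cite{source}, Bob and Eve have the same number of antennas. Their needs are different, however. Bob must resolve about $pn$ amplitudes per snapshot, while Eve may use many snapshots to learn a single key. A small sensor, unable to decode any message, could thus collect the key and pass it on to a larger receiver. The attack of~\cite{source} does not cover such a sensor. It inverts $(\bA^\sT\bA)\odot(\bA^\sT\bA)$, which is the Gram matrix of the $\ba_i\ba_i^\sT$ and is singular once $m(m+1)/2<n$. We therefore ask:
\begin{quote}
\emph{How long does the key survive when Eve has fewer than $\sqrt n$ antennas, and are fourth-order moments still the statistic she should use?}
\end{quote}

\subsection{Contributions and Paper Organization}

Exact fourth-order moments identify the key even from one antenna. One might then expect the $m^{-4}$ law to hold for all $m$. We show that it does not. Let $v$ be the received power per antenna, and let $j\geq2$ be the least integer with $m^{2j}>n$. Under the assumptions of Section~\ref{sec:privacy}, and outside logarithmic windows around the transitions, the number of snapshots that Eve needs is
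\begin{equation}\label{eq:summary}
L^\star\asymp\frac{\log n}{p^2d^{\,j-1}}\Big(\frac vm\Big)^{2j}\quad\text{if } m^2\gg d,
\qquad\qquad
L^\star=r^{(4+o(1))d/m^2}\quad\text{if } m^2\ll d.
\end{equation}
The reason is that a polynomial number of snapshots reveals only $O(\log n)$ bits of each moment. The relevant order is therefore the first one that has enough entries to hold the $n\log_2 r$ bits of the key. To our knowledge, the jumps in~\eqref{eq:summary} and its superpolynomial phase have not been observed before.

Section~\ref{sec:privacy} proves the lower bounds, which hold for every estimator. Section~\ref{sec:attack} gives matching attacks. Its main step is Proposition~\ref{prop:separation}, which separates the cumulant tensor of the true key from those of all other keys as soon as $m^{2j}\gg n\log n$. The attacks search over all keys and do not run in polynomial time. Section~\ref{sec:laws} assembles the bounds into Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

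\subsection{Notations}

Vectors, matrices, and tensors are in boldface, and $[n]=\{1,\dots,n\}$. We write $\nS{\cdot}$ for the Euclidean or spectral norm, $\nF{\cdot}$ and $\inp{\cdot}{\cdot}$ for the Frobenius norm and inner product, and $\lVert\cdot\rVert_{\max}$ for the largest absolute entry. The symmetrized tensor product is $\bX\vee\bY$, with powers $\bX^{\vee l}$. It corresponds to the product of homogeneous polynomials and satisfies $\nF{\bX\vee\bY}\le\nF{\bX}\nF{\bY}$. The set of partitions of $[l]$ is $\Pi_l$, and $|\pi|$ is the number of classes of $\pi$. Logarithms are natural, limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. The positive constants $c,C$ may change from line to line and depend only on parameters declared fixed. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{Privacy against a Small Array}\label{sec:privacy}

\subsection{Alice's Encoding and Eve's Goal}

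Let $n=rd$, and let $\cP$ be the set of partitions of $[n]$ into $r$ blocks of size $d$. The key $\cB=\{B_1,\dots,B_r\}$ is uniform on $\cP$. Its blocks are numbered by their least elements, and $B(i)$ is the block that contains $i$. Messages follow the block Bernoulli--Gaussian law of~\cite{source}: in each snapshot, Alice draws independent $\xi_1,\dots,\xi_r\sim\mathrm{Bernoulli}(p)$, fills the blocks having $\xi_q=1$ with independent $\cN(0,1)$ entries, and sets the others to zero. The noise is $\cN(\bm0,\sigma^2\bI)$, where $\sigma=0$ is allowed. The matrix $\bA$ has i.i.d.\ $\cN(0,1)$ entries and is independent of the rest. Up to scaling, this is the Gaussian channel of~\cite{source}. Eve knows $\bA$, $p$, $d$, and $\sigma$.

The \emph{lifespan} $L^\star$ is the least $L$ for which some estimator $\hat\cB$ satisfies $\bbP\{\hat\cB=\cB\}\ge1/2$. Partial recovery is measured by the overlap $\ov(\hat\cB,\cB)=\frac1n\max_{\varsigma}\sum_q|\hat B_q\cap B_{\varsigma(q)}|$, where $\varsigma$ ranges over the permutations of $[r]$.

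Throughout the paper, $\epsilon\in(0,1)$ is fixed and
\begin{equation}\label{eq:standing}
d\to\infty,\qquad p\to0,\qquad pr\ge n^{\epsilon},\qquad m\le n,\qquad\sigma^2\le n^{1/\epsilon}.
\end{equation}
The first two conditions hold in the private regime of~\cite{source}. The third says that many blocks are active in a typical snapshot. We set
\begin{equation}
v=pn+\sigma^2,\qquad\lambda=\frac{dm^2}{v^2},\qquad
L_j=\frac{d\log n}{p^2\lambda^j},\qquad L_\infty=r^{\frac{4d}{m(m+1)}}.
\end{equation}
We call the array \emph{small} if
\begin{equation}\label{eq:small}
\theta:=pr\lambda\le n^{-\epsilon}.
\end{equation}
This holds at every noise level when $m^2\le pn^{1-\epsilon}$.

\subsection{Structure of the Cumulants}

For $S\subset[n]$, let $\bW_S=\sum_{i\in S}(\ba_i\ba_i^\sT-\bI)$, and abbreviate $\bW_q=\bW_{B_q}$. Given $\bA$, $\cB$, and the activations, a snapshot is centered Gaussian with covariance
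\begin{equation}\label{eq:cov}
\bSigma_\xi=v_u\bI+\sum_q\xi_q\bW_q,\qquad u=\sum_q\xi_q,\qquad v_u=\sigma^2+ud.
\end{equation}
Given $\bA$ and $\cB$ only, its cumulant generating function is
$\frac{\sigma^2}2\nS{\bt}^2+\sum_q\log\big(1-p+pe^{\bt^\sT(\bW_q+d\bI)\bt/2}\big)$.
Hence, for $l\ge2$, its cumulant tensor of order $2l$ is
\begin{equation}\label{eq:cumulant}
(2l-1)!!\;\kappa_l\sum_q(\bW_q+d\bI)^{\vee l},
\end{equation}
where $\kappa_l=p(1+O(p))$ is the $l$th cumulant of a Bernoulli$(p)$ variable. The key thus acts through the \emph{power sums}
\begin{equation}
\bF_l(\cB)=\sum_q\bW_q^{\vee l}.
\end{equation}
The first power sum does not depend on $\cB$. The fourth cumulant of the first antenna is $3p(1-p)\sum_q(\sum_{i\in B_q}a_{1,i}^2)^2$. Distinct keys give distinct polynomials in $\bA$, so this one number identifies $\cB$ almost surely. What limits Eve is the precision with which she can measure it.

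\subsection{Privacy Guarantees under Multiple Snapshots}

Both lower bounds sort the keys into a small number of cells inside which they are hard to tell apart.

\begin{lemma}[Cells of keys]\label{lem:cells}
Fix $\alpha\in(0,1]$. Let Eve's data have law $P_\cB$ under the key $\cB$. Suppose that $\mathcal G\subset\cP$ is divided into $M$ cells, and that $1+\chi^2(P_\cB\Vert P_{\cB'})\le e^{\chi}$ whenever $\cB,\cB'$ share a cell. Then every estimator satisfies
\[
\bbP\{\cB\in\mathcal G,\ \ov(\hat\cB,\cB)\ge\alpha\}^2\le Me^{\chi}\,r^{-(\alpha-o(1))n}.
\]
\end{lemma}

\begin{proof}
At most $V=2^nr^{(1-\alpha)n}$ keys have overlap at least $\alpha$ with a given one: choose the set of agreement, then the blocks of the other coordinates. Also, $|\cP|=n!/(d!^r\,r!)\ge e^{-n}r^{n-r}$. Let $D_\cB$ be the event $\ov(\hat\cB,\cB)\ge\alpha$, and let $\cB_0$ be a fixed member of the cell of $\cB$. The Cauchy--Schwarz inequality gives $P_\cB(D_\cB)^2\le e^\chi P_{\cB_0}(D_\cB)$. The numbers $P_{\cB_0}(D_\cB)$ sum to at most $V$ over a cell. By Jensen's inequality, the squared probability in the statement is at most $|\cP|^{-1}\sum_{\cB\in\mathcal G}P_\cB(D_\cB)^2\le Me^\chi V/|\cP|$. The claim follows since $d,r\to\infty$.
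\end{proof}

When $m^{2j-2}=o(n)$, rounding $\bF_1,\dots,\bF_{j-1}$ to any polynomial precision creates only $r^{o(n)}$ cells. Within a cell, Eve has to rely on orders $2j$ and above. This leads to the following bound, proved in Appendix~\ref{app:lower}.

\begin{proposition}[Privacy on the $j$th step]\label{prop:lower}
Fix $j\ge2$ and $\alpha\in(0,1]$, and assume~\eqref{eq:small}. If $j\ge3$, assume also that $m^{2j-2}=o(n)$. Then every estimator satisfies
\[
\bbP\{\ov(\hat\cB,\cB)\ge\alpha\}\le CL/L_j+o(1).
\]
\end{proposition}

A second bottleneck affects all orders at once. By~\eqref{eq:cov}, the key enters only through the $rm(m+1)/2$ entries of $\bW_1,\dots,\bW_r$. When $m^2=o(d)$, there are $o(n)$ of them.

\begin{proposition}[Privacy with long blocks]\label{prop:lowerlong}
Assume that $m\ge n^\epsilon$ and $m^2=o(d)$, and fix $0<\alpha'<\alpha\le1$. If $L\le L_\infty^{\alpha'}$, then $\bbP\{\ov(\hat\cB,\cB)\ge\alpha\}\to0$ for every estimator.
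\end{proposition}

\begin{proof}
Given $\bA$, let $\mathcal G$ be the set of keys with $\nS{\bW_q}\le d/2$ for all $q$. The standard bound on Gaussian singular values, recalled as (F2) in Appendix~\ref{app:facts}, gives $\bbP\{\cB\notin\mathcal G\}\le2re^{-cd}\to0$. Form cells by sorting each entry of each $\bW_q$ into intervals of length $\zeta=1/(2\sqrt L)$. Since $\log n=o(\log L_\infty)$,
\[
\log M\le\frac{rm(m+1)}2\log(3n\sqrt L)=n\log r\cdot\frac{\log L+2\log(3n)}{\log L_\infty}\le(\alpha'+o(1))\,n\log r.
\]
Reveal the activations to Eve, and consider two keys in one cell. If $u=0$, they give the same law. Otherwise, their covariances satisfy $\bSigma'_\xi\succeq(ud/2)\bI$ and $\nF{\bSigma_\xi-\bSigma'_\xi}\le um\zeta$. The matrix $\bD=(\bSigma'_\xi)^{-1/2}\bSigma_\xi(\bSigma'_\xi)^{-1/2}-\bI$ then has $\nF{\bD}\le\zeta$, and one snapshot has $1+\chi^2=\det(\bI-\bD^2)^{-1/2}\le e^{\zeta^2}$. As $1+\chi^2$ is multiplicative over snapshots, Lemma~\ref{lem:cells} applies conditionally on $\bA$ with $\chi=1/4$.
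\end{proof}

\section{Eavesdropping via Higher Order Cumulants}\label{sec:attack}

In this section, the true key $\cB$ is arbitrary but fixed before $\bA$ is drawn.

\subsection{Conditions for Separation}

Fix $j\ge2$ and let $N=2j$. Eve forms $N$ disjoint groups of $k=\lfloor m/N\rfloor$ antennas. Group $a$ has output $\by^{(a)}$ and channel $\bG_a=[\bg^a_1,\dots,\bg^a_n]\in\bbR^{k\times n}$. For $a\ne b$, let $\bQ^{ab}_S=\sum_{i\in S}\bg_i^a(\bg_i^b)^\sT$. By~\eqref{eq:cumulant}, the joint cumulant tensor of $\by^{(1)},\dots,\by^{(N)}$ is $\kappa_j\bT_\cB$, where
\begin{equation}\label{eq:T}
\bT_\cB=\sum_q\sum_{\pi}\bigotimes_{\{a,b\}\in\pi}\bQ^{ab}_{B_q}\in(\bbR^k)^{\otimes N}.
\end{equation}
Here $\pi$ runs over the pairings of $[N]$, and $\bQ^{ab}$ occupies the modes $a$ and $b$.

We compare two keys through the set
\[
H(\cB,\cB')=\{i:\ |B(i)\cap B'(i)|\le d/2\}
\]
and its size $h(\cB,\cB')$. If $\cB'\ne\cB$, some block of $\cB$ is split by $\cB'$, so $h\ge1$. The intersections of size above $d/2$ define a partial matching between the blocks of the two keys. Extend it to a bijection and number the blocks of $\cB'$ accordingly. The two numberings then agree outside $H$, which shows that
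\begin{equation}\label{eq:count}
\#\{\cB':h(\cB,\cB')=h\}\le\tbinom nh r^h\le n^{2h}.
\end{equation}

\begin{proposition}[Separation of the cumulants]\label{prop:separation}
Fix $j\ge2$ and suppose that
\begin{equation}\label{eq:enough}
n\log n=o(m^{2j})\qquad\text{and}\qquad d\log^2n=o(m^2).
\end{equation}
Then w.h.p., simultaneously for all $\cB'\in\cP$,
\[
\nF{\bT_\cB-\bT_{\cB'}}^2\ge c\,h(\cB,\cB')\,d^{\,j-1}m^{2j}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:separation}. The difficulty is that the number of competing keys is exponential in $n\log n$, which is almost the dimension of the tensor. We use the fact that $\bT_\cB-\bT_{\cB'}$ is linear in $\bG_N$. Its coefficient matrix correlates with a well-spread matrix built from the true key, and this forces it to have many significant singular values for every $\cB'$.

\subsection{Reconstruction from a Finite Number of Snapshots}

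From a \emph{packet} of $N$ snapshots $\by_1,\dots,\by_N$, Eve computes
\begin{equation}\label{eq:packet}
\hat\bT=\frac1{\kappa_j}\sum_{\pi\in\Pi_N}(-1)^{|\pi|-1}(|\pi|-1)!\;\bigotimes_{a=1}^N\by^{(a)}_{\ell(a,\pi)},
\end{equation}
where $\ell(a,\pi)$ is the least element of the class of $a$ in $\pi$. Different classes use independent snapshots, so the moment--cumulant formula gives $\rE[\hat\bT\mid\bA]=\bT_\cB$. This estimator has heavy tails. Algorithm~\ref{alg:tournament} therefore combines the packets in a median-of-means tournament, a device due to Lugosi and Mendelson~\cite{lugosi}.

\begin{algorithm}[t]
\caption{Eavesdropping by a Cumulant Tournament}\label{alg:tournament}
\begin{algorithmic}[1]
\State Compute~\eqref{eq:packet} on $\lfloor L/N\rfloor$ disjoint packets.
\For{each unordered pair of distinct keys $\cB_1,\cB_2$}
\State Form $\lceil24\,h(\cB_1,\cB_2)\log n\rceil$ disjoint batches of packets, of the largest possible common size.
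\State Each batch votes for the key whose tensor~\eqref{eq:T} is strictly closer to its average of $\hat\bT$.
\State A key wins the match if more than half of the batches vote for it.
\EndFor
\State \Return the key that wins all its matches, or any key if there is none.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Attack on the $j$th step]\label{prop:upper}
Fix $j\ge2$ and assume~\eqref{eq:small} and~\eqref{eq:enough}. There is a constant $C$ such that Algorithm~\ref{alg:tournament} returns $\cB$ w.h.p.\ whenever $L\ge CL_j$.
\end{proposition}

The proof is given in Appendix~\ref{app:upper}.

\subsection{Reconstruction of Long Blocks}

When $m^2=o(d)$, Eve can estimate a power sum of high but fixed order, which determines the matrices $\bW_q$ to within $n^{C}/\sqrt L$. Each $\bW_q$ then carries about $\frac{m(m+1)}4\log L$ nats, and a block is described by about $d\log r$ nats. The two amounts balance at $L=L_\infty$. Appendix~\ref{app:long} turns this count into a proof.

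\begin{proposition}[Attack on long blocks]\label{prop:upperlong}
Assume that $m\ge n^\epsilon$ and $m^2=o(d)$, and fix $\eta>0$. If $L\ge L_\infty^{1+\eta}$, then some estimator returns $\cB$ w.h.p.
\end{proposition}

\section{Scaling Laws of the Lifespan}\label{sec:laws}

Combining Propositions~\ref{prop:lower} and~\ref{prop:upper}, and then Propositions~\ref{prop:lowerlong} and~\ref{prop:upperlong}, gives the main result.

\begin{theorem}[Staircase law]\label{thm:main}
Assume~\eqref{eq:standing}.
\begin{enumerate}
\item Fix $j\ge2$. Suppose that~\eqref{eq:small} holds, that $d\log^2n=o(m^2)$, that $n\log n=o(m^{2j})$, and, if $j\ge3$, that $m^{2j-2}=o(n)$. Then
\[
L^\star\asymp\frac{\log n}{p^2d^{\,j-1}}\Big(\frac{pn+\sigma^2}m\Big)^{2j}.
\]
With $o(L^\star)$ snapshots, the overlap of every estimator tends to zero in probability.
\item Suppose that $m\ge n^\epsilon$ and $m^2=o(d)$. Then
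\[
\log L^\star=(4+o(1))\frac{d\log r}{m^2}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Phase diagram]\label{cor:phase}
Let $m=n^{\mu+o(1)}$ and $d=n^{\nu+o(1)}\to\infty$, with $0<\mu<1/2$ and $0\le\nu<1$. Let $p=n^{-o(1)}\to0$ and $\sigma^2=O(pn)$. If $2\mu<\nu$, then $L^\star=\exp(n^{\nu-2\mu+o(1)})$. If $2\mu>\nu$ and $1/(2\mu)$ is not an integer, then
\[
L^\star=n^{2j(1-\mu)-(j-1)\nu+o(1)},\qquad j=\lceil1/(2\mu)\rceil.
\]
\end{corollary}

\begin{table}[t]
\centering
\caption{Exponents given by Corollary~\ref{cor:phase} for $m=n^{\mu}$ and $\nu=0$}\label{tab:steps}
\begin{tabular}{cccc}
\hline
Range of $\mu$ & Order of the optimal attack & $\lim\log_nL^\star$ & Range of $\lim\log_nL^\star$\\
\hline
$(1/4,\,1/2)$ & $4$ & $4(1-\mu)$ & $(2,\,3)$\\
$(1/6,\,1/4)$ & $6$ & $6(1-\mu)$ & $(9/2,\,5)$\\
$(1/8,\,1/6)$ & $8$ & $8(1-\mu)$ & $(20/3,\,7)$\\
$(1/10,\,1/8)$ & $10$ & $10(1-\mu)$ & $(35/4,\,9)$\\
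\hline
\end{tabular}
\end{table}

Table~\ref{tab:steps} lists the first steps. For instance, let $p=1/\log n$ and $d\sim\log n$. The key lasts $n^{3+o(1)}$ snapshots against $n^{1/4}\log n$ antennas, and $n^{9/2+o(1)}$ snapshots against $n^{1/4}/\log n$ antennas. On the first step, a fourth-order attack is optimal up to a constant. This is a rigorous counterpart, for small arrays, of the near-optimality observed in~\cite{source}. On the later steps, no attack follows the $m^{-4}$ law.

The second part of Theorem~\ref{thm:main} gives Alice a design rule. Within~\eqref{eq:standing}, blocks much longer than $m^2$ protect the key from an $m$-antenna sensor for a superpolynomial time, even without noise.

\section{Conclusions and Future Work}\label{sec:conclusion}

Against a small array, the lifespan of a secret block structure is set by the first cumulant tensor that is large enough to hold the key. This produces polynomial jumps at $m\approx n^{1/(2j)}$ for $j\geq 2$, until the block covariances themselves become too small to hold the key at $m\approx\sqrt d$.

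We have not determined the lifespan inside the logarithmic windows around these transitions, nor whether a polynomial-time attack can match Theorem~\ref{thm:main}. Two variants also seem worth studying. If $p$ is held at a root of $\kappa_j$, such as $p=1/2$ for $j=3$, the tensor~\eqref{eq:cumulant} of order $2j$ vanishes, and Alice may gain additional time. If the channel varies, Eve sees several projections of the key, and channel diversity may make up for missing antennas.

\appendices

\section{Standard Inequalities}\label{app:facts}

We use the following published results.
\begin{itemize}
\item[(F1)] \emph{Hypercontractivity}~\cite[Ch.~5]{janson}. On polynomials of degree at most $l$ in standard Gaussian variables, any two $L^q$ norms with $1\le q<\infty$ are equivalent, with constants independent of the dimension. Moreover, $\lVert f\rVert_{L^4}\le3^{l/2}\lVert f\rVert_{L^2}$.
\item[(F2)] \emph{Gaussian concentration}~\cite{blm,davidson}. A function of a standard Gaussian vector satisfies $\mathrm{Var}\,f\le\rE\nS{\nabla f}^2$. If it is $1$-Lipschitz, then $\bbP\{|f-\rE f|>t\}\le2e^{-t^2/2}$. For $k_1\le k_2$, the singular values of a $k_1\times k_2$ standard Gaussian matrix lie within $\sqrt{k_1}+t$ of $\sqrt{k_2}$, except with probability $2e^{-t^2/2}$.
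\item[(F3)] \emph{Matrix Chernoff bound}~\cite[Thm.~5.1.1]{tropp}. Let $\bX_q$ be independent positive semidefinite matrices of dimension $D$ with $\nS{\bX_q}\le R$. If $t\ge e^2\nS{\sum_q\rE\bX_q}$, then $\bbP\{\nS{\sum_q\bX_q}\ge t\}\le De^{-t/R}$.
\end{itemize}
Since $\rE\nF{\bW_S}^2=|S|m(m+1)$, (F1) gives, for every fixed $l$,
\begin{equation}\label{eq:Wmoment}
\rE\nF{\bW_S}^{l}\le C_l\,(|S|m^2)^{l/2}.
\end{equation}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We need a comparison between moments and $\chi^2$ divergence, in the spirit of the one for location mixtures in~\cite{wuyang}. Its proof is in Appendix~\ref{app:technical}.

\begin{lemma}[Mixtures of covariances]\label{lem:mixture}
Let $\bDelta,\bDelta'$ be random symmetric matrices with Frobenius norm at most $\tau\le1/6$. Let $P=\rE\,\cN(\bm0,\bI+\bDelta)$ and $P'=\rE\,\cN(\bm0,\bI+\bDelta')$. For every integer $l_0\ge1$,
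\[
\chi^2(P\Vert P')\le2\Big(\sum_{l=1}^{l_0}3^l\nF{\rE\bDelta^{\vee l}-\rE(\bDelta')^{\vee l}}+4(3\tau)^{l_0+1}\Big)^2.
\]
\end{lemma}

We may assume that $1\le L\le L_j$. By~\eqref{eq:standing}, $L_j\le n^{K}$ for a constant $K$. Let $\tau=n^{-\epsilon/4}$, and fix $l_0\ge j$ such that $(3\tau)^{l_0+1}\le n^{-K}$ for large $n$.

\paragraph{Truncation}
Call $u$ \emph{typical} if $pr/2\le u\le2pr$. For such $u$ we have $v_u\ge v/2$, and we set $\bDelta=v_u^{-1}\sum_q\xi_q\bW_q$. Averaging over $\bA$ with~\eqref{eq:Wmoment} gives
\begin{equation}\label{eq:Dmoment}
\rE[\nF{\bDelta}^l\mid u]\le C_l\theta^{l/2}\le C_l\tau^{2l}\qquad\text{for every fixed }l.
\end{equation}
Let $\bar\bDelta=\bDelta$ if $u$ is typical and $\nF{\bDelta}\le\tau$, and let $\bar\bDelta=\bm0$ otherwise. In the \emph{truncated model}, a snapshot is the pair $(u,\bz)$, where $\bz\sim\cN(\bm0,\bI+\bar\bDelta)$. By~\eqref{eq:Dmoment} and the Chernoff bound for $u$, the second case has probability $n^{-\omega(1)}$. Hence the two models can be coupled so that w.h.p.\ $\by=\sqrt{v_u}\,\bz$ in all $L$ snapshots. It suffices to prove the bound in the truncated model.

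\paragraph{Moments in terms of power sums}
Fix $\bA$, $\cB$, and a typical $u$, and write $\rE_\xi$ for the average over the activations given $u$. If the equalities among $q_1,\dots,q_l$ are described by $\pi\in\Pi_l$, then
\[
\rE_\xi[\xi_{q_1}\cdots\xi_{q_l}]=g(\pi):=\prod_{i=0}^{|\pi|-1}\frac{u-i}{r-i}\le(2p)^{|\pi|}.
\]
By M\"obius inversion, $g(\pi)=\sum_{\pi'}c_{\pi'}$, where the sum runs over the refinements $\pi'$ of $\pi$ and each $c_\pi$ is a fixed integer combination of the values of $g$ on the refinements of $\pi$. In particular, $|c_\pi|\le C_lp^{|\pi|}$. Summing over $q_1,\dots,q_l$ gives $\rE_\xi(\sum_q\xi_q\bW_q)^{\vee l}=\sum_\pi c_\pi\bigvee_{b\in\pi}\bF_{|b|}$. With $\bZ_l=p\bF_l/v^l$, this reads
\begin{equation}\label{eq:expansion}
\rE_\xi\bDelta^{\vee l}=\sum_{\pi\in\Pi_l}c'_\pi\bigvee_{b\in\pi}\bZ_{|b|},\qquad|c'_\pi|\le C_l,
\end{equation}
and the coefficients $c'_\pi$ do not depend on the key.

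\paragraph{Good keys}
Let $\delta^2=c_1n\log r/L$, where $c_1$ is chosen below. The mean $\rE\bZ_l$ over $\bA$ is the same for all keys. Given $\bA$, let $\mathcal G$ be the set of keys such that
\begin{enumerate}
\item $\nF{\bZ_l}\le1$ for $1\le l\le l_0$;
\item $\nF{\bZ_l-\rE\bZ_l}\le\delta$ for $j\le l\le l_0$;
\item $\rE_\xi[\nF{\bDelta}^l\bm1\{\nF{\bDelta}>\tau\}]\le n^{-K}$ for $1\le l\le l_0$ and all typical $u$.
\end{enumerate}
We have $\rE\nF{\bZ_1}^2\le2\theta$, and~\eqref{eq:Wmoment} gives $\rE\nF{\bZ_l}\le Cpr\lambda^{l/2}\le C\theta$ for $l\ge2$. So the first condition holds w.h.p. The third holds w.h.p.\ because, by~\eqref{eq:Dmoment}, each of its $O(n)$ left-hand sides has mean $n^{-\omega(1)}$. For the second, the independence of the $\bW_q$ gives, for $j\le l\le l_0$,
\[
\rE\nF{\bZ_l-\rE\bZ_l}^2\le Cp^2r\lambda^l\le Cp^2r\lambda^j=Cn\log n/L_j.
\]
Since $\log r\ge\epsilon\log n$, Markov's inequality yields
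\begin{equation}\label{eq:bad}
\bbP\{\cB\notin\mathcal G\}\le CL/(c_1L_j)+o(1).
\end{equation}

\paragraph{Cells}
For $l<j$, sort each entry of $\bZ_l$ into intervals of length $n^{-K}m^{-l}$. If $j=2$, this creates one cell. If $j\ge3$, it creates $M$ cells with $\log M\le Cm^{2j-2}\log n=o(n\log r)$.

Two good keys in the same cell satisfy $\nF{\bZ_l-\bZ'_l}\le2\delta+n^{-K}$ for all $l\le l_0$. Replace the factors in~\eqref{eq:expansion} one at a time using the first condition, and pass from $\bDelta$ to $\bar\bDelta$ using the third. For typical $u$ and $l\le l_0$, we get
\[
\nF{\rE_\xi\bar\bDelta^{\vee l}-\rE_\xi(\bar\bDelta')^{\vee l}}\le C(\delta+n^{-K}).
\]
By Lemma~\ref{lem:mixture}, the $\chi^2$ divergence between the two laws of $\bz$ given $u$ is at most $C_1(\delta^2+n^{-2K})$, where $C_1$ does not depend on $c_1$. It is zero for atypical $u$, and the law of $u$ does not depend on the key. Lemma~\ref{lem:cells} therefore applies, conditionally on $\bA$, with $\chi=C_1c_1n\log r+o(1)$. Taking $c_1=\alpha/(2C_1)$ makes its bound tend to zero. Adding~\eqref{eq:bad} completes the proof.\qed

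\section{Proof of Proposition~\ref{prop:separation}}\label{app:separation}

For $i\in[n]$ and a set $B$ of size $d$, define
\[
\bphi_i(B)=\sum_\pi\bg_i^{\pi(N)}\otimes\bigotimes_{\{a,b\}\in\pi,\ a,b<N}\bQ_B^{ab}\in(\bbR^k)^{\otimes(N-1)}.
\]
Here $\pi$ runs over the pairings of $[N]$, $\pi(N)$ is the partner of $N$, and each factor occupies its own modes. We view $\bphi_i(B)$ as a vector. It does not depend on $\bG_N$, and
\begin{equation}\label{eq:linear}
\bT_{\cB'}=\sum_{i=1}^n\bphi_i(B'(i))\otimes\bg_i^N\qquad\text{for every key }\cB'.
\end{equation}
Write $\bphi_i=\bphi_i(B(i))$ and $w=(N-1)!!\,k\,(dk^2)^{j-1}$. By~\eqref{eq:enough}, $\sqrt d\log n=o(k)$ and $\log^2n=o(k)$.

\paragraph{Uniform control of inner products}
We first establish a restricted isometry property of the type studied in~\cite{fengler}. Let $\bG_{a,S}$ be the submatrix of $\bG_a$ with columns in $S$. There are at most $(n+1)^{2d}$ sets $S$ with $|S|\le2d$. By (F2), w.h.p.\ and uniformly over $a<N$, $i\in[n]$, and these sets,
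\[
\nS{\bg_i^a}^2=(1+o(1))k,\qquad\nS{\bG_{a,S}}\le C(\sqrt k+\sqrt{d\log n}).
\]
Given such a $\bG_a$, the norm $\nF{\bQ_S^{ab}}=\nF{\bG_{a,S}\bG_{b,S}^\sT}$ is an $\nS{\bG_{a,S}}$-Lipschitz function of $\bG_b$, with mean square $k\nF{\bG_{a,S}}^2=(1+o(1))k^2|S|$. By (F2) again, w.h.p.\ all these norms are within $C\sqrt{d\log n}\,(\sqrt k+\sqrt{d\log n})=o(k\sqrt d)$ of their root mean squares. Since $d\to\infty$, we obtain, uniformly over $|S|\le2d$ and distinct $a,b<N$,
\begin{equation}\label{eq:rip}
\nF{\bQ_S^{ab}}^2=k^2(|S|+o(d)),\qquad\nS{\bQ_S^{ab}}\le C(k+d\log n)=o(k\sqrt d).
\end{equation}
The matrix $\bQ^{ab}_S$ is additive in $S$. Polarization over the disjoint sets $B\cap B'$, $B\setminus B'$, and $B'\setminus B$ gives $\inp{\bQ_B^{ab}}{\bQ_{B'}^{ab}}=k^2(|B\cap B'|+o(d))$ for all sets $B,B'$ of size $d$.

Now expand $\inp{\bphi_i(B)}{\bphi_i(B')}$ over pairs of pairings $(\pi,\pi')$. Each term factors over the alternating cycles of $\pi\cup\pi'$. A cycle with $2l$ edges that avoids $N$ contributes the trace of a product of $2l$ matrices $\bQ$. The cycle through $N$, if it has $2l$ edges, contributes a product of $2l-2$ such matrices placed between $\bg_i^{\pi(N)}$ and $\bg_i^{\pi'(N)}$. H\"older's inequality for Schatten norms gives, for any positions $a\ne b$,
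\begin{equation}\label{eq:holder}
|\tr(\bX_1\cdots\bX_{2l})|\le\nF{\bX_a}\nF{\bX_b}\prod_{i\ne a,b}\nS{\bX_i}.
\end{equation}
By~\eqref{eq:rip}, the two kinds of cycles contribute $O((k\sqrt d)^{2l})$ and $O(k(k\sqrt d)^{2l-2})$, respectively, and $O$ can be replaced by $o$ when $l\ge2$. If $\pi\ne\pi'$, some cycle has $l\ge2$, and the term is $o(w)$. Evaluating the terms with $\pi=\pi'$, we conclude that, uniformly over $i$, $B$, and $B'$,
\begin{equation}\label{eq:phi}
\inp{\bphi_i(B)}{\bphi_i(B')}=w\big[(|B\cap B'|/d)^{j-1}+o(1)\big].
\end{equation}

\paragraph{The vectors of the true key are spread out}
We claim that w.h.p.
\begin{equation}\label{eq:spread}
\Big\lVert\sum_{i=1}^n\bphi_i\bphi_i^\sT\Big\rVert_2\le Jw,\qquad J=C\Big(\Big(1+\frac dk\Big)\log n+\frac n{k^{N-1}}\Big).
\end{equation}
Let $\mathcal F_q$ be the event that $\nS{\bG_{a,B_q}}\le2(\sqrt k+\sqrt d)$, $\nF{\bG_{a,B_q}}^2\le2kd$, and $\nF{\bQ^{ab}_{B_q}}\le2k\sqrt d$ for all distinct $a,b<N$. By (F2) and the previous step, all the $\mathcal F_q$ hold w.h.p. The matrices $\bX_q=\bm1_{\mathcal F_q}\sum_{i\in B_q}\bphi_i\bphi_i^\sT$ are independent.

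The matrix with columns $(\bphi_i)_{i\in B_q}$ is a sum of $(N-1)!!$ terms. Up to the order of its rows, each term is the Kronecker product of some $\bG_{a,B_q}$ with a vector, whose norm on $\mathcal F_q$ is at most $(2k\sqrt d)^{j-1}$. Thus
\[
\nS{\bX_q}\le C(1+d/k)w,\qquad\tr\bX_q\le Cdw.
\]
Applying an arbitrary signed permutation to the rows of each $\bG_a$ preserves their joint law and the event $\mathcal F_q$. The sign changes force $\rE\bX_q$ to be diagonal, and the permutations force its diagonal to be constant. Hence $\nS{\sum_q\rE\bX_q}\le Cnw/k^{N-1}$, and (F3) in dimension $k^{N-1}\le n^{N}$ proves~\eqref{eq:spread}. The hypotheses~\eqref{eq:enough} give
\begin{equation}\label{eq:J}
J\log n=o(k).
\end{equation}

\paragraph{Singular values for a competing key}
Condition on $\bG_1,\dots,\bG_{N-1}$ satisfying~\eqref{eq:phi} and~\eqref{eq:spread}. Fix $\cB'\ne\cB$, and let $H=H(\cB,\cB')$, $h=|H|$, and $\bpsi_i=\bphi_i-\bphi_i(B'(i))$. Let $\bPhi$ and $\bPsi$ have the columns $\bphi_i$ and $\bpsi_i$ for $i\in H$. By~\eqref{eq:phi},~\eqref{eq:spread}, and the definition of $H$, for large $n$,
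\[
\inp{\bPsi}{\bPhi}\ge\frac{hw}3,\qquad\nF{\bPsi}^2\le3hw,\qquad\nF{\bPhi}^2\le2hw,\qquad\nS{\bPhi}^2\le Jw.
\]
Set $\Lambda=324Jw$. Split the singular value decomposition as $\bPsi=\bPsi_++\bPsi_-$, where $\bPsi_+$ collects the singular values above $\sqrt\Lambda$. These sum to at most $\nF{\bPsi}^2/\sqrt\Lambda$, so
\[
\inp{\bPsi_+}{\bPhi}\le3hw\sqrt{Jw/\Lambda}=hw/6.
\]
It follows that $\inp{\bPsi_-}{\bPhi}\ge hw/6$, and the Cauchy--Schwarz inequality gives $\nF{\bPsi_-}^2\ge hw/72$.

\paragraph{Small-ball estimate}
Condition also on the columns of $\bG_N$ outside $H$. By~\eqref{eq:linear}, $\bT_\cB-\bT_{\cB'}$ is then a matrix with $k$ independent Gaussian columns, each with some mean and with covariance $\bPsi\bPsi^\sT$. A nonzero mean can only decrease the Laplace transform of the squared norm. Using $\log(1+x)\ge x/2$ on $[0,1]$, we get
\[
\rE\exp\Big(-\frac{\nF{\bT_\cB-\bT_{\cB'}}^2}{2\Lambda}\Big)\le\det\Big(\bI+\frac{\bPsi\bPsi^\sT}\Lambda\Big)^{-k/2}\le\exp\Big(-\frac{khw}{288\Lambda}\Big).
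\]
Markov's inequality and~\eqref{eq:J} now give, for large $n$,
\[
\bbP\Big\{\nF{\bT_\cB-\bT_{\cB'}}^2\le\frac{khw}{288}\Big\}\le\exp\Big(-\frac{khw}{576\Lambda}\Big)=e^{-ckh/J}\le n^{-3h}.
\]
By~\eqref{eq:count}, the sum over all $\cB'\ne\cB$ is at most $\sum_{h\ge1}n^{-h}\to0$. Since $kw\asymp d^{\,j-1}m^{2j}$, the proof is complete.\qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\paragraph{Variance of a packet}
We show that w.h.p.\ $\bA$ satisfies
\begin{equation}\label{eq:variance}
\rE[\inp{\bV}{\hat\bT}^2\mid\bA]\le Cv^{2j}/p^2\qquad\text{for all $\bV$ with }\nF{\bV}=1.
\end{equation}
Condition on $\bA$ and on the supports $S_1,\dots,S_N$ of the messages in the packet, and let $\Gamma=\max_\ell(\sigma^2+|S_\ell|+\nF{\bW_{S_\ell}})$. Each tensor product in~\eqref{eq:packet} has the form $\bz^1\otimes\cdots\otimes\bz^N$ with centered, jointly Gaussian factors. By~\eqref{eq:cov}, every block $\mathrm{Cov}(\bz^a,\bz^b)$ has spectral norm at most $\Gamma$. For $a\ne b$, the antenna groups are disjoint, so its Frobenius norm is also at most $\Gamma$.

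Expand $\rE\inp{\bV}{\bz^1\otimes\cdots\otimes\bz^N}^2$ by Wick's formula, as a sum over the pairings of the $2N$ modes of two copies of $\bV$. A pair inside one copy contracts it with a block having $a\ne b$, which multiplies its Frobenius norm by at most $\Gamma$. The other pairs join the two contracted copies through a Kronecker product of blocks, each of spectral norm at most $\Gamma$. Every term is therefore at most $\Gamma^N$ in absolute value, and the left side of~\eqref{eq:variance} is at most $Cp^{-2}\rE[\Gamma^N\mid\bA]$.

Since $pr\ge1$, binomial moment bounds give $\rE|S_\ell|^l\le C_l(pn)^l$. Together with~\eqref{eq:Wmoment}, this yields $\rE\nF{\bW_{S_\ell}}^N\le C\theta^jv^N=o(v^N)$. By Markov's inequality, $\rE[\Gamma^N\mid\bA]\le Cv^N$ w.h.p., which proves~\eqref{eq:variance}.

\paragraph{The tournament}
Fix $\bA$ satisfying~\eqref{eq:variance} and the conclusion of Proposition~\ref{prop:separation}. Consider the match between $\cB$ and a key $\cB'$ with $h=h(\cB,\cB')\ge1$. We have $L_j=n\log n/(p^2r\lambda^j)\ge n\log n$. If $L/L_j$ is a large enough constant or more, each batch thus holds at least $cL/(h\log n)\geq 1$ packets.

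A batch fails to vote for $\cB$ only if its average deviates from $\bT_\cB$ by at least $\frac12\nF{\bT_\cB-\bT_{\cB'}}$ in the direction of $\bT_{\cB'}-\bT_\cB$. By Chebyshev's inequality, this has probability at most
\[
C\,\frac{v^{2j}}{p^2}\cdot\frac{h\log n}L\cdot\frac1{h\,d^{\,j-1}m^{2j}}=C\,\frac{L_j}L\le\frac14.
\]
The batches are independent given $\bA$. By Hoeffding's inequality, $\cB$ fails to win the match with probability at most $e^{-24h\log n/8}=n^{-3h}$. By~\eqref{eq:count}, it wins all its matches w.h.p.\qed

\section{Proof of Proposition~\ref{prop:upperlong}}\label{app:long}

Let $\delta=m^{-1/3}$. Fix an odd integer $j\ge6+12/\epsilon$, so that
\begin{equation}\label{eq:jlarge}
r\delta^{(j-2)/4}\le\delta.
\end{equation}
Call a family of symmetric matrices $\bU_1,\dots,\bU_r$ \emph{regular} if $\nS{\bU_q}\le\delta$ and $|\inp{\bU_q}{\bU_{q'}}-\bm1_{q=q'}|\le\delta$ for all $q,q'$. Stable decomposition of power sums is known for quadratic forms with i.i.d.\ Gaussian coefficients~\cite{bafna}. We use the following deterministic statement, proved in Appendix~\ref{app:technical}.

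\begin{lemma}[Stability of power sums]\label{lem:stability}
Let $(\bU_q)$ and $(\bU'_q)$ be regular, and let $\bD=\sum_q(\bU'_q)^{\vee j}-\sum_q\bU_q^{\vee j}$. If $n$ is large and $\nF{\bD}\le\delta$, then, after reordering, $\max_q\nF{\bU'_q-\bU_q}\le C\nF{\bD}$.
\end{lemma}

\paragraph{The true key is regular}
Call a key regular if the family $\bU_q=\bW_q/\sqrt{dm(m+1)}$ is regular. For the true key, (F2) gives $\max_q\nS{\bW_q}\le C\sqrt{dm}$ w.h.p., so $\nS{\bU_q}\le C/\sqrt m\le\delta$. Next, $\inp{\bU_q}{\bU_{q'}}$ is a polynomial of degree four in $\bA$, with mean $\bm1_{q=q'}$. The gradient of $\inp{\bW_q}{\bW_{q'}}$ with respect to the submatrix $\bA_{B_q}$ is $2(1+\bm1_{q=q'})\bW_{q'}\bA_{B_q}$. By~\eqref{eq:Wmoment} and (F2), its mean squared norm is at most $Cd^2m^2$. Hence $\mathrm{Var}\inp{\bU_q}{\bU_{q'}}\le C/m^2$. Since $m\ge n^\epsilon$, (F1) and Markov's inequality with a large fixed moment show that $\cB$ is regular w.h.p.

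\paragraph{The estimator}
By the binomial theorem,
\[
\bF_j=\sum_{l=0}^j\binom jl(-d\bI)^{\vee(j-l)}\vee\sum_q(\bW_q+d\bI)^{\vee l}.
\]
Eve knows the inner sums for $l\le1$. For $2\le l\le j$, they are known multiples of the cumulant tensors~\eqref{eq:cumulant}. She estimates these without bias as in~\eqref{eq:packet}, using packets of $2l$ snapshots and the whole vector $\by$ in every mode. By~\eqref{eq:standing}, all the coefficients and second moments involved are at most $n^C$. Averaging over packets and applying Chebyshev's inequality gives $\hat\bF$ with $\nF{\hat\bF-\bF_j(\cB)}\le n^C/\sqrt L$ w.h.p.

Let $\hat\cB$ minimize $\nF{\hat\bF-\bF_j(\cB')}$ over the regular keys $\cB'$. W.h.p., $\nF{\bF_j(\hat\cB)-\bF_j(\cB)}\le2n^C/\sqrt L$, which is $n^{-\omega(1)}$. By Lemma~\ref{lem:stability}, each block $B$ of $\cB$ then has a partner $B'$ in $\hat\cB$ with
\begin{equation}\label{eq:close}
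\lVert\bW_B-\bW_{B'}\rVert_{\max}\le\zeta:=n^{C}/\sqrt L.
\end{equation}
Since $\log n=o(\log L_\infty)$, we have $2\zeta\le L_\infty^{-(1+\eta/2)/2}$ for large $n$.

\paragraph{No other set satisfies~\eqref{eq:close}}
Fix a block $B$ of $\cB$ and a set $B'\ne B$ of size $d$. Then $\bW_B-\bW_{B'}=\sum_{i\in B\setminus B'}\ba_i\ba_i^\sT-\sum_{i\in B'\setminus B}\ba_i\ba_i^\sT$.

If $|B\setminus B'|>m$, this matrix has an independent Wishart summand with $m+1$ degrees of freedom. With respect to the upper triangular entries, the density of that summand at $\bX\succ0$ is $e^{-\tr\bX/2}/(2^{m(m+1)/2}\Gamma_m(\frac{m+1}2))$. It is at most one, because the multivariate gamma function satisfies $\Gamma_m(\frac{m+1}2)\ge2^{-m}$. So~\eqref{eq:close} has probability at most $(2\zeta)^{m(m+1)/2}\le r^{-(1+\eta/2)d}$. There are at most $\binom nd\le(er)^d$ such sets $B'$.

If $|B\setminus B'|\le m$, we use the $m$ diagonal entries. They are independent, and each has an independent $\chi_1^2$ summand, which falls in a given interval of length $2\zeta$ with probability at most $2\sqrt\zeta$. So~\eqref{eq:close} has probability at most $(2\sqrt\zeta)^m$. There are at most $2n^{2m}$ such sets $B'$.

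Summing over $B$ and $B'$, the total probability is at most $r(er^{-\eta/2})^d+2r(2n^2\sqrt\zeta)^m\to0$. Hence w.h.p.\ every block is its own partner, and $\hat\cB=\cB$.\qed

\section{Proof of the Technical Lemmas}\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:mixture}}

Let $f$, $f'$, and $f_{\bDelta}$ be the densities of $P$, $P'$, and $\cN(\bm0,\bI+\bDelta)$ with respect to the standard Gaussian measure $\gamma$. All $L^q$ norms refer to $\gamma$. By the Cauchy--Schwarz inequality,
\[
\chi^2(P\Vert P')=\int\frac{(f-f')^2}{f'}\,d\gamma\le\lVert f-f'\rVert_{L^4}^2\,\lVert1/f'\rVert_{L^2}.
\]
If $\bDelta$ has eigenvalues $x_i$ with $\sum_i x_i^2\le1/36$, a Gaussian integral gives
\[
\lVert1/f_{\bDelta}\rVert_{L^2}^4=\prod_i\frac{(1+x_i)^3}{1+3x_i}\le\prod_i(1+7x_i^2)\le e^{7/36}.
\]
By convexity, $1/f'\le\rE[1/f_{\bDelta'}]$, and so $\lVert1/f'\rVert_{L^2}\le2$.

Next, we integrate against the generating function of the Hermite polynomials:
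\[
\int(f-f')(\bz)\,e^{\inp{\bt}{\bz}-\nS{\bt}^2/2}\,d\gamma(\bz)=\sum_{l\ge1}\frac{\inp{\rE\bDelta^{\vee l}-\rE(\bDelta')^{\vee l}}{\bt^{\otimes2l}}}{2^l\,l!}.
\]
Thus $f-f'$ has Hermite components only in the degrees $2l\ge2$. The component of degree $2l$ has $L^2$ norm $\frac{\sqrt{(2l)!}}{2^l\,l!}\nF{\rE\bDelta^{\vee l}-\rE(\bDelta')^{\vee l}}$, and the prefactor is at most one. By (F1),
\[
\lVert f-f'\rVert_{L^4}\le\sum_{l\ge1}3^l\nF{\rE\bDelta^{\vee l}-\rE(\bDelta')^{\vee l}}.
\]
The terms with $l>l_0$ sum to at most $\sum_{l>l_0}2(3\tau)^l\le4(3\tau)^{l_0+1}$.\qed

\subsection{Proof of Lemma~\ref{lem:stability}}

For symmetric matrices, $\inp{\bX_1\vee\cdots\vee\bX_j}{\bY_1\vee\cdots\vee\bY_j}$ is an average over the $(2j)!$ ways of matching the modes. Each term is a product, over cycles, of traces $\tr(\bX_{a_1}\bY_{b_1}\cdots\bX_{a_l}\bY_{b_l})$. Call a cycle \emph{short} if $l=1$. The terms whose cycles are all short have total weight $\rho=2^jj!/(2j)!$, shared equally among the $j!$ bijections between the $\bX_a$ and the $\bY_b$. We bound the other cycles with~\eqref{eq:holder}.

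\paragraph{Matching the two families}
If $\bX$ and $\bY$ belong to regular families, then $|\tr((\bX\bY)^l)|\le2\delta^{2l-2}\le2\delta^l$ for $l\ge2$. With $x=\inp{\bX}{\bY}$, it follows that
\begin{equation}\label{eq:kernel}
\inp{\bX^{\vee j}}{\bY^{\vee j}}=\rho x^j+O(\delta^2),\qquad|\inp{\bX^{\vee j}}{\bY^{\vee j}}|\le C\max\{|x|,\delta\}^j.
\end{equation}
Let $x_q=\inp{\bU'_q}{\bU_1}$ and $R=\{q:|x_q|>\delta^{1/4}\}$. The Gram matrix of $(\bU'_q)_{q\in R}$ has spectral norm at most $1+|R|\delta$, so
\[
|R|\delta^{1/2}\le\sum_{q\in R}x_q^2\le(1+|R|\delta)(1+\delta).
\]
Hence $|R|\le2\delta^{-1/2}$ and $\sum_{q\in R}x_q^2\le1+O(\delta^{1/2})$. By~\eqref{eq:kernel} and~\eqref{eq:jlarge},
\[
\inp{\bD}{\bU_1^{\vee j}}=\rho\sum_{q\in R}x_q^j-\rho+O(\delta).
\]
The left side is $O(\delta)$, so $\sum_{q\in R}x_q^j\ge1-O(\delta)$. As $j$ is odd, $\max_qx_q$ is positive, and this sum is at most $(\max_qx_q)^{j-2}\sum_{q\in R}x_q^2$. Therefore some $q$ has $x_q\ge1-O(\delta^{1/2})$, that is, $\nF{\bU'_q-\bU_1}=O(\delta^{1/4})$.

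The same argument applies to each $\bU_q$, and these matrices are at mutual distance at least one. We can thus reorder the second family so that $\bE_q=\bU'_q-\bU_q$ satisfies $s:=\max_q\nF{\bE_q}=O(\delta^{1/4})$.

\paragraph{Local estimate}
Suppose that the maximum is attained at $q=1$. For $t\in[0,1]$, let $\bU_{q,t}=\bU_q+t\bE_q$, whose spectral norm is at most $\delta$ by convexity. Then
\[
\inp{\bD}{\bU_1^{\vee(j-1)}\vee\bE_1}=j\sum_q\int_0^1\inp{\bU_{q,t}^{\vee(j-1)}\vee\bE_q}{\bU_1^{\vee(j-1)}\vee\bE_1}\,dt.
\]
Whenever we apply~\eqref{eq:holder} below, the factors $\bE_q$ and $\bE_1$ receive Frobenius norms.

Let $q\ne1$. Then $\inp{\bU_{q,t}}{\bU_1}=O(\delta^{1/4})$. A cycle of $2l$ matrices contributes $O(\delta^{l/4})$ if it contains neither $\bE_q$ nor $\bE_1$, and $O(s^i\delta^{2l-2})$ if it contains $i\ge1$ of them. At most two cycles are of the second kind, so the integrand is $O(s^2\delta^{(j-2)/4})$. By~\eqref{eq:jlarge}, all the indices $q\ne1$ together contribute $O(\delta s^2)$.

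Let $q=1$. The terms with a cycle that is not short are $O(\delta^2s^2)$. Since $\inp{\bU_{1,t}}{\bU_1}=1+o(1)$, the remaining terms add up to
\[
\frac\rho j(1+o(1))s^2+\frac{\rho(j-1)}j(1+o(1))\inp{\bE_1}{\bU_1}\inp{\bU_{1,t}}{\bE_1}.
\]
The last product of inner products equals $\inp{\bE_1}{\bU_1}^2+ts^2\inp{\bE_1}{\bU_1}\ge-2s^3$.

Altogether, $\inp{\bD}{\bU_1^{\vee(j-1)}\vee\bE_1}\ge(\rho-o(1))s^2$. The left side is at most $(1+o(1))s\nF{\bD}$, and so $s\le2\nF{\bD}/\rho$ for large $n$.\qed

\end{document}
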